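\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{Backpropagating through Optimal Paths:\\
Sensitivity Bounds at Half the Discount Rate for Almost Every Reward
in Controllable Deterministic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for policy gradients backpropagated through a model typically grow exponentially with the horizon, unless the closed loop is assumed or forced to be stable. We show that optimality can take the place of this assumption. Consider a deterministic $C^2$ control problem on the $d$-torus, with discount $\gamma$, that is locally controllable along its optimal trajectories. Add to the reward one arbitrarily small random function of the state. Almost surely, (i) on every compact invariant set near which an optimal policy is $C^{1,\alpha}$, its $t$-step closed-loop Jacobian is at most $\gamma^{-t/2}e^{o(t)}$; (ii) with no regularity of the policy, the same rate bounds the response to finite perturbations of almost every start whose trajectory does not return exponentially close to its own past; and (iii) under a twist condition on the system, and again with no regularity of the policy, the optimal dynamics have topological entropy at most $\frac d2\log\frac1\gamma$. Neither concavity nor detectability is assumed, and the factor $\frac12$ in (i) and (iii) cannot be lowered. For policies close to a $C^{1,\alpha}$ optimal policy on a trapping region, we deduce a gradient error bound for model-augmented actor-critic that is uniform in the horizon.
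\end{abstract}

\section{Introduction}

Model-augmented actor-critic (MAAC)~\cite{clavera} trains a policy by differentiating $H$ steps of a learned model, followed by a terminal critic. Its analysis bounds the gradient error by $c_1(H)\epsilon_f+c_2(H)\epsilon_Q$, where $\epsilon_f$ and $\epsilon_Q$ are the errors of the model and of the critic. Both coefficients contain the $H$-th power of a Lipschitz constant. For an arbitrary policy this growth is real, because the closed loop may be chaotic~\cite{parmas,metz}. The usual remedies shorten the horizon or constrain the networks~\cite{zhang}.

Training, however, aims at one particular policy. If optimal behavior is strongly chaotic, then long horizons remain unusable however well training goes, and suppressing chaos excludes the solution. \emph{How fast can gradients explode along optimal paths?}

For a specially chosen reward there is no limit, since any policy is optimal for the reward that penalizes deviating from it. We show that such rewards are exceptional. The reason is that chaos creates near ties. In a controllable system, moving an optimal trajectory by $\eta$ and then continuing optimally costs $O(\eta^2)$. If the two trajectories are apart at time $t$, a random change of the reward shifts the difference of their returns by about $\gamma^t$. Separation while $\eta^2\ll\gamma^t$ is therefore a coincidence. The difficulty is that the reward is the same at every step, and that coincidences must be controlled at uncountably many start states, some of which do have exact ties.

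Our main contribution, Theorem~\ref{th:main}, establishes the rate $\gamma^{-t/2}$ for almost every reward in controllable deterministic problems. It takes three forms: a Jacobian bound where the optimal policy is $C^{1,\alpha}$, a pointwise bound along almost every trajectory without exponentially close returns, and, under a twist condition, an entropy bound covering all optimal trajectories. The rate does not depend on how unstable the uncontrolled system is. Theorem~\ref{th:grad} uses the first form to remove the exponential factors from the MAAC bound near the optimum. The results concern growth rates, and their prefactors depend on the problem.

\section{Related Work}

\textbf{Exploding Pathwise Gradients.} Chaos was identified as an obstacle to differentiating through dynamics in~\cite{parmas,metz}. Wang, Herbert and Gao~\cite{wang} relate fractal objectives to Lyapunov exponents above $\log(1/\gamma)$. Zhang et al.~\cite{zhang} bound the bias and variance of MAAC-type estimators by powers of Lipschitz constants, which they control by spectral normalization. Ni~\cite{ni} damps the backward pass and compensates with a likelihood ratio. These works analyze or counteract a given instability. We bound the instability that an optimal policy can have.

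\textbf{Stability and Chaos of Optimal Policies.} In a stabilizable and detectable discounted linear-quadratic problem, the optimal closed loop has spectral radius below $\gamma^{-1/2}$. Nonlinear stability results such as~\cite{postoyan} also assume detectability. In economics, Boldrin and Montrucchio~\cite{boldrin} showed that any smooth map is optimal in some concave problem when $\gamma$ is small enough. The closest result to ours is by Montrucchio and Sorger~\cite{montrucchio}. For strictly concave problems, they bound the entropy of the optimal policy on a compact invariant set by $\log(1/\gamma)$ times the dimension of that set.

\textbf{Generic Variational Problems.} Using convexity in the potential to exclude ties goes back to Ma\~n\'e~\cite{mane}, and to Bernard and Contreras~\cite{bernard} for finite-dimensional families. Without discounting, generic maximizing measures of expanding systems have zero entropy~\cite{morris} and are in fact periodic~\cite{contreras}. Khanin and Zhang~\cite{khanin} prove that minimizers are hyperbolic when the potential is redrawn independently at every step. Our perturbation is drawn once. Lemma~\ref{lem:switch} is a standard argument of weak KAM theory~\cite{fathi}.

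\textbf{Isolation.} Lemma~\ref{lem:iso} builds on the isolation lemma~\cite{mvv} and on the bounds for multiple near ties used in smoothed analysis~\cite{roglin}. Here the candidates form a continuum of infinite trajectories, and the conclusion holds for all start states at once.

\section{Background}

\subsection{Discounted Control}

The state space is $\cS=\R^d/\mathbb Z^d$ and the action set $\cA\subset\R^{d_a}$ is compact. The dynamics $f:\cS\times\R^{d_a}\to\cS$, the base reward $r:\cS\times\R^{d_a}\to\R$ and the perturbation $\varphi:\cS\to\R$ are $C^2$. Fix $\gamma\in(0,1)$ and let
\[
\rho=\log(1/\gamma)
\]
be the discount rate. We write $|\cdot|$ for the maximum norm and for the induced distance on $\cS$.

A trajectory $x$ consists of actions $a_t\in\cA$ and states $x_{t+1}=f(x_t,a_t)$. Its return is
\[
R(x)=\sum_{t\ge0}\gamma^t\big(r(x_t,a_t)+\varphi(x_t)\big).
\]
The optimal value $V(s)$ is attained and is continuous in $s$. The \emph{gap} of $x$ is $V(x_0)-R(x)$. An action is optimal at $s$ if it attains the maximum in the Bellman equation. A trajectory has gap zero exactly when all of its actions are optimal.

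\textbf{Controllability.} We call the problem \emph{controllable} if there is $k\ge1$ such that, along every optimal trajectory, the actions are interior to $\cA$ and $\partial x_k/\partial(a_0,\dots,a_{k-1})$ has rank $d$.

\textbf{Twist.} One of our statements needs the costate to determine the action. Consider solutions $(s,a,p,p')$, with $a\in\cA$, of the first-order conditions
\begin{equation}\label{eq:pmp}
p=\nabla_sr(s,a)+\gamma\,\partial_sf(s,a)^\top p',\qquad
0=\nabla_ar(s,a)+\gamma\,\partial_af(s,a)^\top p'.
\end{equation}
The \emph{twist condition} holds if, on every bounded set of solutions, $a$ is a Lipschitz function of $(s,p)$.

For example, let $f(s,a)=g(s)+Ba$ with $Dg$ invertible, and $r(s,a)=r_0(s)-\frac12\|a\|_2^2$. Then $a=B^\top Dg(s)^{-\top}(p-\nabla r_0(s))$, so the twist condition holds. If $\cA$ is a large ball around $0$, optimal actions are interior. The forced rotors $v'=v+\mathrm{force}(q)+a$, $q'=q+v'$ are of this form, and they are controllable with $k=2$ for every smooth periodic force.

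\subsection{Almost Every Reward}

Fix a smooth $b:\R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. For each level $\ell\ge3$ and node $z\in2^{-\ell}\mathbb Z^d/\mathbb Z^d$, define the \emph{basis functions}
\[
\psi_{\ell,z,0}(s)=b(u),\qquad \psi_{\ell,z,i}(s)=u_i\,b(u)\quad(1\le i\le d),\qquad u=2^\ell(s-z).
\]
Fix any $\sigma>0$ and $\beta>2$, and let
\begin{equation}\label{eq:phi}
\varphi=\sigma\sum_{\ell,z,i}2^{-\beta\ell}\,\omega_{\ell,z,i}\,\psi_{\ell,z,i},
\end{equation}
where the $\omega_{\ell,z,i}$ are independent and uniform on $[-1,1]$. The supports at each level have bounded overlap, so $\|\varphi\|_{C^q}\le C_q\sigma$ for every real $0\le q<\beta$. The perturbation can thus be arbitrarily small in any prescribed finite order of smoothness. ``Almost surely'' refers to~\eqref{eq:phi}. Since the base reward is arbitrary, this is ``almost every'' in the sense of prevalence~\cite{hunt}.

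\section{Pathwise Derivatives along Optimal Trajectories}

We first describe the trajectories with a small gap. We then bound the sensitivity of optimal trajectories, and finally return to the MAAC objective.

\subsection{Near-Optimal Trajectories}

Controllability makes neighboring optimal trajectories compete with each other from a common start.

\begin{lemma}[Switching]\label{lem:switch}
Suppose that the problem is controllable. There are $\eta_0,C>0$ with the following property. If $x$ is optimal and $|z-x_k|\le\eta_0$, there is a $k$-step path from $x_0$ to $z$ which, followed by any optimal trajectory from $z$, has gap at most $C|z-x_k|^2$. Moreover, $V$ is locally semiconvex, it is differentiable at every point of $G=\{x_k:x\text{ optimal}\}$, and $\nabla V$ is bounded and Lipschitz on $G$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The next two lemmas limit this competition. Neither needs controllability.

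\begin{lemma}[Uniform Isolation]\label{lem:iso}
Let $\varepsilon>0$ and $\kappa=\varepsilon/(2\beta+2d)$. Almost surely there is $C$ such that, for every $t\ge1$ and every $s\in\cS$, the set
\[
\big\{y_j:\ 0\le j\le t,\ y\text{ is a trajectory from $s$ with gap at most }e^{-(\rho+\varepsilon)t}\big\}
\]
is covered by $Ct$ balls of radius $e^{-\kappa t}$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

A single trajectory may already need $t+1$ balls. Up to a constant factor, all near-optimal trajectories together need no more.

Call a trajectory $x$ \emph{slowly recurrent} if, for every $\kappa>0$, there is $c>0$ such that $|x_t-x_j|\ge ce^{-\kappa t}$ for all $j<t$. This allows dense trajectories with polynomially close returns. It excludes exponential convergence to a cycle.

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Almost surely, the following holds for Lebesgue-almost every $s$. If $x$ is a slowly recurrent optimal trajectory from $s$ and $\lambda>\rho/2$, there is $C$ such that every trajectory $y$ from $s$, with gap $\Delta$, satisfies
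\[
|y_t-x_t|\le Ce^{\lambda t}\sqrt\Delta\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Half the Discount Rate}

Optimal policies of nonconcave problems can be discontinuous and need not be unique, so we define entropy through trajectories. Let $N(t,\delta)$ be the largest number of optimal trajectories of which any two are more than $\delta$ apart at some time $j\le t$. Set
\[
h_{\rm top}=\lim_{\delta\to0}\limsup_{t\to\infty}\frac1t\log N(t,\delta).
\]
When the optimal policy is unique and continuous, this is the topological entropy of its closed loop.

\begin{theorem}[Sensitivity of Optimal Paths]\label{th:main}
Fix $f,r,\gamma$ and draw $\varphi$ as in~\eqref{eq:phi}. Almost surely, if the resulting problem is controllable, then all of the following hold.
\begin{enumerate}
\item[(i)] Let $\pi$ choose optimal actions and be $C^{1,\alpha}$, for some $\alpha\in(0,1]$, on a neighborhood of a nonempty compact set $K$. Let $F(s)=f(s,\pi(s))$ and suppose that $F(K)\subset K$. Then
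\[
\lim_{t\to\infty}\frac1t\log\max_{s\in K}\|DF^t(s)\|\le\frac\rho2.
\]
\item[(ii)] For almost every $s$, if $x$ is a slowly recurrent optimal trajectory from $s$ and $\lambda>\rho/2$, there is $C$ such that every optimal trajectory $y$, from any start, satisfies
\[
|y_t-x_t|\le Ce^{\lambda t}\,|y_0-s|\qquad\text{for all }t\ge0.
\]
\item[(iii)] Suppose also that the twist condition holds, and let $\lambda>\rho/2$. There are $C,c>0$ such that, for all large $t$ and every set $E$ of diameter at most $e^{-\lambda t}$, the optimal trajectories with $y_k\in E$ fall into at most $t^C$ groups, the members of each group staying within $e^{-ct}$ of each other at times $k,\dots,t$. Consequently
\[
h_{\rm top}\le\frac{d\rho}2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Parts (ii) and (iii) do not assume that the policy is continuous, and their bounds include the effect of its jumps. In the setting of (i), the discounted Jacobians $\gamma^tDF^t$ that appear in backpropagation decay at least as fast as $\gamma^{t/2}e^{o(t)}$.

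\subsection{Gradient Error}

For a start $s_0$, a policy $\pi_\theta$ and a fixed sequence of exploration noises $n_t$, let
\[
J_H(\theta)=\sum_{t<H}\gamma^t\big(r(s_t,a_t)+\varphi(s_t)\big)+\gamma^HQ(s_H,a_H),
\qquad a_t=\pi_\theta(s_t)+n_t,\quad s_{t+1}=f(s_t,a_t).
\]
Define $\hat J_H$ in the same way from a $C^1$ model $\hat f$ and a $C^1$ critic $\hat Q$. Then $\nabla_\theta\hat J_H$ is one sample of the pathwise estimator of MAAC. Put $\epsilon_f=\|\hat f-f\|_{C^1}$ and $\epsilon_Q=\|\nabla\hat Q-\nabla Q\|_\infty$.

\begin{theorem}[Horizon-Uniform Gradient Error]\label{th:grad}
On the almost sure event of Theorem~\ref{th:main}, suppose that the problem is controllable, that $\pi$ and $K$ are as in part (i), and that $F(K)$ lies in the interior of $K$. For every $\nu\in(0,1)$ and $M>0$ there are $\epsilon_0,C>0$ with the following property. Assume that
\begin{itemize}
\item the first and second derivatives of $Q$ and of $(\theta,s)\mapsto\pi_\theta(s)$ are bounded by $M$;
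\item at the current $\theta$, $|\pi_\theta-\pi|+\|\partial_s\pi_\theta-D\pi\|\le\epsilon_0$ on $K$;
\item $s_0\in K$, $\sup_t|n_t|\le\epsilon_0$ and $\epsilon_f\le\epsilon_0$.
\end{itemize}
Then for every horizon $H$ we have $\|\nabla_\theta\hat J_H\|\le C(1+\epsilon_Q)$ and
\[
\|\nabla_\theta\hat J_H-\nabla_\theta J_H\|\le C\,\epsilon_f^{1-\nu}+C\,\gamma^{(1-\nu)H/2}\,\epsilon_Q.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

A model error is amplified twice, once in displacing the trajectory and once in the backward pass. A growth rate of $\rho/2$ is what allows the discount to absorb both, up to the loss $\nu$. In this regime a longer horizon reduces the critic term of the bound without increasing the model term, and the variance of the estimator stays bounded.

\section{Results}

We examine three points: 1) how the bounds relate to earlier ones, 2) whether the factor $\frac12$ can be improved, and 3) what happens when a hypothesis is removed.

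\subsection{Comparison Against Earlier Bounds}

The bounds of~\cite{clavera,zhang} apply to all smooth policies, but they grow exponentially in $H$ unless the one-step Lipschitz constants are small. Theorem~\ref{th:grad} applies near the optimum and allows these constants to be arbitrarily large. The entropy bound of~\cite{montrucchio} holds for every strictly concave problem. Theorem~\ref{th:main}(iii) holds for almost every reward in a controllable twist system. It needs no concavity, and it replaces $d\rho$ by $d\rho/2$.

\subsection{Sharpness}

Consider the discrete analogue of a Ma\~n\'e Lagrangian,
\begin{equation}\label{eq:ex}
f(s,a)=g(s)+a,\qquad r(s,a)=-\tfrac12\|a\|_2^2,\qquad \cA=\{\|a\|_2\le1\},
\end{equation}
where $g$ is a smooth local diffeomorphism of $\cS$. It satisfies the twist condition.

\begin{proposition}[Persistence below the Threshold]\label{prop:sharp}
Suppose that $\|Dg\|_2\le\Lambda$ with $1<\Lambda<\gamma^{-1/2}$. There is $\alpha>0$ such that, for all small $\sigma$ and every $\varphi$ of the form~\eqref{eq:phi}, problem~\eqref{eq:ex} is controllable and has a unique optimal policy. This policy is $C^{1,\alpha}$, and its closed loop satisfies $\|F-g\|_{C^1}=O(\sigma)$.
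\end{proposition}
\begin{proof}See Appendix.\end{proof}

Take for $g$ a circle diffeomorphism with $g(0)=0$ and $0<g'\le g'(0)=\Lambda$. The repelling fixed point persists, so the limit in Theorem~\ref{th:main}(i), with $K=\cS$, is at least $\log\Lambda-o(1)$ as $\sigma\to0$. Since $\Lambda$ can approach $\gamma^{-1/2}$, part (i) is sharp for every $\gamma$.

Next take $g(s)=\Lambda s$ with an integer $\Lambda\ge2$. For small $\sigma$, $F$ is topologically conjugate to $g$ by the structural stability of expanding maps~\cite{shub}, so $h_{\rm top}=d\log\Lambda$. Letting $\gamma\uparrow\Lambda^{-2}$ shows that the constant $d/2$ in part (iii) cannot be lowered in any dimension.

\subsection{Ablations}

\textbf{Without the perturbation.} With $\varphi=0$, the optimal action in~\eqref{eq:ex} is $0$ for every $g$, and the problem is controllable. For $g(s)=\Lambda s$ with $\Lambda$ large, both the growth rate and the entropy are arbitrarily large.

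\textbf{Without controllability.} If $f(s,a)=\Lambda s$, the same growth occurs for every reward.

\section{Conclusion}

In controllable deterministic problems, half the discount rate separates two kinds of instability. Slower growth can persist in an optimal policy under all small perturbations of the reward. Faster growth is almost surely absent, in each of the three senses of Theorem~\ref{th:main}. Near a $C^{1,\alpha}$ optimal policy on a trapping region, this suffices for accurate backpropagation at every horizon.

One case remains open. We have no pointwise bound for a trajectory that both returns exponentially close to its past and accumulates on states where the policy is not $C^{1,\alpha}$. Only part (iii) covers such trajectories. Our results also do not address policies far from the optimum, or noise that is not small.

\begin{thebibliography}{99}\small
\bibitem{bernard} P. Bernard and G. Contreras. A generic property of families of Lagrangian systems. \emph{Ann. of Math.}, 2008.
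\bibitem{boldrin} M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. \emph{J. Econom. Theory}, 1986.
\bibitem{clavera} I. Clavera, V. Fu and P. Abbeel. Model-augmented actor-critic: Backpropagating through paths. \emph{ICLR}, 2020.
\bibitem{contreras} G. Contreras. Ground states are generically a periodic orbit. \emph{Invent. Math.}, 2016.
\bibitem{fathi} A. Fathi. \emph{Weak KAM Theorem in Lagrangian Dynamics}. Lecture notes, 2008.
\bibitem{hunt} B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 1992.
\bibitem{khanin} K. Khanin and K. Zhang. Hyperbolicity of minimizers and regularity of viscosity solutions for a random Hamilton--Jacobi equation. \emph{Comm. Math. Phys.}, 2017.
\bibitem{mane} R. Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity}, 1996.
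\bibitem{metz} L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.
\bibitem{montrucchio} L. Montrucchio and G. Sorger. Topological entropy of policy functions in concave dynamic optimization models. \emph{J. Math. Econom.}, 1996.
\bibitem{morris} I. Morris. Maximizing measures of generic H\"older functions have zero entropy. \emph{Nonlinearity}, 2008.
\bibitem{mvv} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{ni} A. Ni. Adjoint path-kernel method for backpropagation and data assimilation in unstable diffusions. arXiv:2507.21497, 2025.
\bibitem{parmas} P. Parmas, C. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. \emph{ICML}, 2018.
\bibitem{postoyan} R. Postoyan, L. Bu\c soniu, D. Ne\v si\'c and J. Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. \emph{IEEE Trans. Automat. Control}, 2017.
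\bibitem{roglin} H. R\"oglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. \emph{FOCS}, 2009.
\bibitem{shub} M. Shub. Endomorphisms of compact differentiable manifolds. \emph{Amer. J. Math.}, 1969.
\bibitem{wang} T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. \emph{NeurIPS}, 2023.
\bibitem{zhang} S. Zhang, B. Liu, Z. Wang and T. Zhao. Model-based reparameterization policy gradient methods: Theory and practical algorithms. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Appendix}

For a trajectory $y$ and a function $\psi$, write $\mu_y(\psi)=\sum_{t\ge0}\gamma^t\psi(y_t)$. Constants $C,c>0$ may change between lines. They never depend on the time $t$ or on the horizon.

\subsection{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

The optimal $k$-step segments form a compact set, because $V$ is continuous. Their actions are therefore uniformly interior, and $\partial x_k/\partial(a_0,\dots,a_{k-1})$ has a uniformly bounded right inverse on them. Apply the implicit function theorem along the range of this inverse. For each optimal segment from $s$ to $s'$, we obtain $k$-step paths from $z$ to $z'$ for all $(z,z')$ within a uniform distance $\eta_0$ of $(s,s')$. These paths reduce to the given segment at $(s,s')$, and they depend on $(z,z')$ with uniformly bounded $C^2$ norm. Their discounted reward $P(z,z')$ satisfies
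\begin{equation}\label{eq:steer}
V(z)\ge P(z,z')+\gamma^kV(z'),\qquad\text{with equality at }(s,s').
\end{equation}
Fixing $z'=s'$ shows that the continuous function $V$ is touched from below at every point by a function with uniformly bounded $C^2$ norm. Hence $V$ is locally semiconvex.

Let $x$ be optimal, and let $P_1,P_2$ belong to its first two $k$-step segments. For $|z-x_k|\le\eta_0$, \eqref{eq:steer} gives
\[
W(z):=P_2(z,x_{2k})+\gamma^kV(x_{2k})\ \le\ V(z)\ \le\ U(z):=\gamma^{-k}\big(V(x_0)-P_1(x_0,z)\big),
\]
with equalities at $x_k$. The $C^2$ function $U-W$ is nonnegative and vanishes at $x_k$, so it is at most $C|z-x_k|^2$. The path from $x_0$ to $z$, continued optimally, has gap $\gamma^k(U(z)-V(z))\le C|z-x_k|^2$.

The same inequalities show that $V$ is differentiable at each $s\in G$, with bounded gradient, and that
\[
|V(z)-V(s)-\langle\nabla V(s),z-s\rangle|\le C|z-s|^2\qquad(|z-s|\le\eta_0).
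\]
Let $s,\tilde s\in G$ be within $\eta_0/2$ of each other, and let $|h|=|s-\tilde s|$. Use the expansion around $s$ at the points $\tilde s$ and $\tilde s+h$, and the expansion around $\tilde s$ at $\tilde s+h$. Together they give $|\langle\nabla V(s)-\nabla V(\tilde s),h\rangle|\le C|h|^2$. This proves the Lipschitz bound for close pairs, and boundedness of $\nabla V$ gives it for the others. \qed

\subsection{Proof of Lemma~\ref{lem:iso}}

It suffices to treat large $t$, since finitely many values can be absorbed into $C$. Put
\[
\Delta=e^{-(\rho+\varepsilon)t},\qquad T=\lceil(1+\varepsilon/\rho)t\rceil,\qquad \ell=\lceil\kappa t/\log2\rceil,
\]
so that $\gamma^T\le\Delta$. Until the Borel--Cantelli step, no constant depends on $\omega$.

\textbf{Step 1: finitely many starts.} Let $L\ge2$ be a Lipschitz constant of $f$ in the state. Let $\mathcal N$ be a deterministic $L^{-T}\Delta$-net of $\cS$, with at most $e^{C_1t}$ points. Replaying a sequence of actions from the nearest net point moves each state up to time $T$ by at most $\Delta$. The rewards are bounded and Lipschitz uniformly in $\omega$, so this changes the return by at most $C\Delta$. The optimal values of the two starts therefore also differ by at most $C\Delta$. Since $\Delta\le e^{-\kappa t}$, it is enough to consider starts in $\mathcal N$ and trajectories with gap at most $C_2\Delta$. Call these trajectories \emph{good}.

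\textbf{Step 2: many simultaneous ties are unlikely.} Write $\psi_z=\psi_{\ell,z,0}$. A trajectory $y$ \emph{hits} the node $z$ if $\psi_z(y_j)=1$ for some $j\le t$. It \emph{touches} $z$ if $\psi_z(y_j)\ne0$ for some $j\le T$. Fix an integer $q>2(C_1+1)/\varepsilon$.

Fix $s\in\mathcal N$ and distinct nodes $z_1,\dots,z_q$. Let $Y_0$ be the set of trajectories from $s$ that touch none of these nodes. For $1\le i\le q$, let $Y_i$ be the set of trajectories from $s$ that hit $z_i$ and touch none of the other $q-1$ nodes. These sets do not depend on $\omega$. Let $\mathcal E$ be the event that each of $Y_0,\dots,Y_q$ contains a good trajectory. To bound its probability we may assume that all $Y_i$ are nonempty.

Let $c_i=\sigma2^{-\beta\ell}\omega_{\ell,z_i,0}$, and condition on all other coefficients. Then $R(y)=R_0(y)+\sum_ic_i\mu_y(\psi_{z_i})$, where $R_0$ is fixed. Define
\[
w_0=\sup_{y\in Y_0}R_0(y),\qquad w_i(c)=\sup_{y\in Y_i}\big[R_0(y)+c\,\mu_y(\psi_{z_i})\big].
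\]
A trajectory that does not touch $z$ has $\mu_y(\psi_z)\le\gamma^T/(1-\gamma)$. Thus $w_0$ and $w_i(c_i)$ are within $C\Delta$ of the suprema of $R$ over $Y_0$ and $Y_i$. On $\mathcal E$, each of these suprema is within $C_2\Delta$ of $V(s)$. Hence
\[
|w_i(c_i)-w_0|\le C\Delta\qquad(1\le i\le q).
\]
Every $y\in Y_i$ has $\mu_y(\psi_{z_i})\ge\gamma^t$, so $w_i(c+h)\ge w_i(c)+\gamma^th$ for $h\ge0$. On $\mathcal E$, each $c_i$ therefore lies in an interval of length $C\Delta\gamma^{-t}=Ce^{-\varepsilon t}$ that depends only on the conditioned coefficients. By independence,
\[
\mathbb P(\mathcal E)\le\big(C2^{\beta\ell}e^{-\varepsilon t}\big)^q.
\]
There are at most $e^{C_1t}2^{d\ell q}$ choices of $s$ and the nodes, and $2^{(\beta+d)\ell}\le Ce^{\varepsilon t/2}$. The union of the events $\mathcal E$ has probability at most $Ce^{C_1t-q\varepsilon t/2}\le Ce^{-t}$. By Borel--Cantelli, almost surely none of them occurs once $t$ is large.

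\textbf{Step 3: counting nodes.} Fix such a $t$ and a start $s\in\mathcal N$. Each trajectory touches at most $D=5^d(T+1)$ nodes. Choose an optimal trajectory $x$ from $s$. Let $Z$ be the set of nodes that are hit by some good trajectory from $s$ and are not touched by $x$. For each $z\in Z$, choose a good trajectory $y^z$ that hits $z$.

Join distinct $z,z'\in Z$ if $y^z$ touches $z'$ or $y^{z'}$ touches $z$. This graph has average degree at most $2D$. By Tur\'an's theorem it has an independent set of size at least $\#Z/(2D+1)$. An independent set of size $q$, together with $x$, would realize an event $\mathcal E$. Hence $\#Z<q(2D+1)$, and the good trajectories from $s$ hit at most $q(2D+1)+D\le Ct$ nodes.

At each time $j\le t$, a trajectory hits a node within $2^{-\ell}\le e^{-\kappa t}$ of its state. With Step 1, this covers the set in the lemma by $Ct$ balls of radius $2e^{-\kappa t}$. Each of these is covered by $2^d$ balls of half the radius. \qed

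\subsection{Proof of Lemma~\ref{lem:growth}}

Put $p=\beta+d+1$.

\textbf{Step 1: basis functions not yet visited.} Fix a start $s$. We claim that almost surely there is $C$ with the following property. Let $\psi$ be a basis function of level $\ell$, let $x$ be an optimal trajectory from $s$ with $\psi(x_j)=0$ for all $j<t$, and let $y$ be a trajectory from $s$ with gap $\Delta$. Then
\begin{equation}\label{eq:fresh}
\min\big\{1,\ \gamma^{-t}|\mu_y(\psi)-\mu_x(\psi)|\big\}\le C\,2^{p\ell}(1+t)^2\,\gamma^{-t/2}\sqrt\Delta.
\end{equation}

To prove this, fix $\psi$, $t$ and $N\ge1$, and freeze all coefficients except the coefficient $c$ of $\psi$ in $\varphi$. The optimal value $v(c)$ at $s$ is a finite convex function of $c\in\R$. Let $m=2\gamma^t/(1-\gamma)$, and let $w$ be the right derivative of $v$ clipped to $[-2m,2m]$. The measure $dw$ has mass at most $4m$. By the weak-type Hardy--Littlewood maximal inequality, outside a set of $c$ of Lebesgue measure at most $C/N$, the function $v$ is differentiable at $c$ and
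\begin{equation}\label{eq:max}
|w(c+h)-w(c)|\le Nm|h|\qquad\text{for all }h.
\end{equation}
Take such a $c$, and $x,y$ as in the claim. Since $|\psi|\le2$, we have $|v'(c)|=|\mu_x(\psi)|\le m$. By~\eqref{eq:max}, clipping is inactive at $c+h$ for $|h|<1/N$. So for $|h|\le1/N$,
\[
v(c)-\Delta+h\mu_y(\psi)\le v(c+h)\le v(c)+h\mu_x(\psi)+Nmh^2/2.
\]
Using both signs gives $|\mu_y(\psi)-\mu_x(\psi)|\le\Delta/h+Nmh/2$ for $0<h\le1/N$. Let $u=\gamma^{-t/2}\sqrt\Delta$. If $0<u\le1$, the choice $h=u/N$ bounds the left side of~\eqref{eq:fresh} by $(N+(1-\gamma)^{-1})u$. The same bound holds for $u=0$ by letting $h\to0$, and trivially for $u>1$.

The density of $c$ is at most $2^{\beta\ell}/(2\sigma)$, and level $\ell$ has $(d+1)2^{d\ell}$ basis functions. With $N=N_02^{p\ell}(1+t)^2$, the failure probabilities sum over all $\psi$ and $t$ to at most $C/N_0$. Letting $N_0\to\infty$ proves the claim. The exceptional sets are Borel in $(s,\omega)$, because the value is jointly continuous in the start and the coefficients. By Fubini's theorem, almost surely~\eqref{eq:fresh} holds for almost every $s$. Fix such an $s$ and $\omega$.

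\textbf{Step 2: the worst time.} We may assume that $\rho/2<\lambda<\rho$. Choose $C_b$ such that every basis function of level $\ell$ satisfies $|\psi(z)-\psi(z')|\le C_b\min\{1,2^{\ell-1}|z-z'|\}$. Choose an integer $J\ge1$ with
\begin{equation}\label{eq:J}
C_b\sum_{j>J}e^{-(\rho-\lambda)j}\le\frac12,\qquad\frac{\gamma^{J+1}}{1-\gamma}\le\frac{1-\gamma}4,
\end{equation}
and let $c_0=e^{-\lambda J}/100$. Choose $0<\kappa\le\lambda/2$ with $\rho/2+p\kappa<\lambda$. By slow recurrence there are numbers $D_t=D_0e^{-\kappa t}$, with $0<D_0\le1/100$, such that for every $t$ any two of $x_0,\dots,x_{t+J}$ are at least $10D_t$ apart. Whenever $2^{-\ell}\ge c_0D_t/8$, the right side of~\eqref{eq:fresh} is at most $Ce^{\lambda t}\sqrt\Delta$.

Define
\[
\delta_j=\min\{1,|y_j-x_j|/D_j\},\qquad \Gamma=\sup_{j\ge0}e^{-\lambda j}\delta_j.
\]
Distances on $\cS$ are at most $1$, so $|y_j-x_j|\le\delta_j$. It therefore suffices to prove $\Gamma\le C\sqrt\Delta$. Assume $\Gamma>0$. The supremum is attained at some time $t$, and then
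\begin{equation}\label{eq:env}
\delta_j\le\delta_t\,e^{\lambda(j-t)}\qquad\text{for all }j.
\end{equation}

\textbf{Step 3: the case $\delta_t\le c_0$.} For $j\le t+J$, \eqref{eq:env} gives $\delta_j<1$, and hence
\[
|y_j-x_j|\le c_0D_te^{(\lambda-\kappa)(j-t)}\le D_t/100.
\]
Choose $\ell$ with $D_t/2<2^{-\ell}\le D_t$, a node $z$ nearest to $x_t$, and a coordinate $i$ in which $y_t-x_t$ is largest in absolute value. Let $\psi=\psi_{\ell,z,i}$. Both $x_t$ and $y_t$ lie in the cube on which $\psi$ is affine, so
\[
|\psi(y_t)-\psi(x_t)|=2^\ell|y_t-x_t|\ge\delta_t.
\]
The support of $\psi$ is within $3D_t$ of $x_t$, so it contains no $x_j$ or $y_j$ with $j\le t+J$ and $j\ne t$. For $j>t+J$ we have $D_j\le D_t$, so $|\psi(y_j)-\psi(x_j)|\le C_b\delta_j$. By~\eqref{eq:J} and~\eqref{eq:env}, these later terms contribute at most $\gamma^t\delta_t/2$ in total. Therefore $|\mu_y(\psi)-\mu_x(\psi)|\ge\gamma^t\delta_t/2$. Now~\eqref{eq:fresh} gives $\delta_t\le Ce^{\lambda t}\sqrt\Delta$, which is the required bound on $\Gamma$.

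\textbf{Step 4: the case $\delta_t>c_0$.} Let $\tau\le t$ be the first time with $\delta_\tau>c_0$. For $j<\tau$ we have $\delta_j\le c_0<1$, and~\eqref{eq:env} gives $\delta_j\le e^{-\lambda(\tau-j)}$. Hence $|y_j-x_j|\le D_\tau$ for all $j<\tau$.

Choose $\ell$ with $c_0D_\tau/8<2^{-\ell}\le c_0D_\tau/4$. For $\tau\le j\le\tau+J$, let $\psi_j=\psi_{\ell,z_j,0}$, where $z_j$ is a node nearest to $x_j$. Then $\psi_j(x_j)=1$, and $\psi_j$ is supported within $c_0D_\tau$ of $x_j$. These supports are disjoint, and neither trajectory enters them before time $\tau$. Also $\psi_\tau(y_\tau)=0$.

Suppose first that $\psi_j(y_\tau)>(1+\gamma)/2$ for some $j$. Then $j>\tau$. Up to time $\tau+J$, the trajectory $x$ visits the support of $\psi_j$ only at time $j$. So
\[
\mu_y(\psi_j)-\mu_x(\psi_j)\ge\gamma^\tau\Big(\frac{1+\gamma}2-\gamma-\frac{\gamma^{J+1}}{1-\gamma}\Big)\ge\gamma^\tau\,\frac{1-\gamma}4.
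\]
Otherwise $\Psi=\sum_j\psi_j$ takes values in $[0,1]$, equals $1$ at $x_\tau,\dots,x_{\tau+J}$, and is at most $(1+\gamma)/2$ at $y_\tau$. So
\[
\mu_x(\Psi)-\mu_y(\Psi)\ge\gamma^\tau\Big(1-\frac{1+\gamma}2-\frac{\gamma^{J+1}}{1-\gamma}\Big)\ge\gamma^\tau\,\frac{1-\gamma}4.
\]
In both cases, some $j$ satisfies $|\mu_y(\psi_j)-\mu_x(\psi_j)|\ge\gamma^\tau(1-\gamma)/(4J+4)$. Applying~\eqref{eq:fresh} at time $\tau$ gives $1\le Ce^{\lambda\tau}\sqrt\Delta$. Thus $\Gamma\le e^{-\lambda t}\le e^{-\lambda\tau}\le C\sqrt\Delta$. None of the constants depends on $y$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

We work on the event on which Lemma~\ref{lem:growth} holds and Lemma~\ref{lem:iso} holds for every rational $\varepsilon>0$.

\textbf{Part (i).} The numbers $M_t=\max_K\|DF^t\|$ are submultiplicative. So the limit $\chi\in[-\infty,\infty)$ exists, and $M_t\ge e^{\chi t}$ for all $t\ge1$. Suppose that $\chi>\rho/2+\varepsilon$ for some rational $\varepsilon>0$, and let $\kappa$ be as in Lemma~\ref{lem:iso}. Put $n=1+2/\alpha$, and choose $\zeta>0$ with $n\zeta<\kappa$. With $\chi'=\chi+\zeta$, we have $M_j\le C_1e^{\chi'j}$ for all $j$.

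Let $t$ be large. Since $DF^{t+k}(s)=DF^t(F^k(s))\,DF^k(s)$, there are $s\in K$ and a unit vector $v$ such that $z=F^k(s)$ satisfies $|DF^t(z)v|\ge ce^{\chi t}$. For $0\le h\le h_t:=e^{-(\chi+n\zeta)t}$, let $\xi_j=F^j(z+hv)-F^j(z)$. As long as $\xi_j$ is small,
\[
\xi_{j+1}=DF(F^j(z))\,\xi_j+O(|\xi_j|^{1+\alpha}).
\]
Let $j\le t$, and suppose that $|\xi_i|\le2C_1he^{\chi'i}$ for all $i<j$. Variation of constants gives
\begin{equation}\label{eq:taylor}
|\xi_j-hDF^j(z)v|\le C\sum_{i<j}e^{\chi'(j-1-i)}(he^{\chi'i})^{1+\alpha}\le C(he^{\chi'j})^{1+\alpha}.
\end{equation}
Since $h_te^{\chi't}=e^{-(n-1)\zeta t}\to0$, this proves $|\xi_j|\le2C_1he^{\chi'j}$ and closes the induction. In particular, these orbits stay up to time $t$ in the neighborhood on which $\pi$ is optimal and $C^{1,\alpha}$.

Take $h=h_t$ and $j=t$ in~\eqref{eq:taylor}. The linear term has size at least $ce^{-n\zeta t}$. The remainder is at most $Ce^{-(n+1)\zeta t}$, because $(n-1)(1+\alpha)=n+1$. Hence the connected set
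\[
\mathcal C=\{F^t(z+hv):0\le h\le h_t\}
\]
has diameter at least $ce^{-n\zeta t}$.

By Lemma~\ref{lem:switch}, each point of $\mathcal C$ is the state at time $t+k$ of a trajectory from $s$ with gap at most $Ch_t^2\le e^{-(\rho+\varepsilon)(t+k)}$. By Lemma~\ref{lem:iso}, $\mathcal C$ is covered by $Ct$ balls of radius $e^{-\kappa t}$. The diameter of a connected set is at most the sum of the diameters of the sets covering it. Thus $ce^{-n\zeta t}\le Cte^{-\kappa t}$, which is false for large $t$.

\textbf{Part (ii).} The function $V$ is locally semiconvex. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every point. Let $s$ be such a point at which Lemma~\ref{lem:growth} also applies. Let $y$ be an optimal trajectory from $z$, and put $\eta=|z-s|$. We may assume that $\eta$ is small, since otherwise the bound follows from compactness of $\cS$.

Apply the construction of Appendix~\ref{app:switch} to the first segment of $y$. It gives a trajectory $\tilde y$ from $s$ that agrees with $y$ from time $k$ on, and is within $C\eta$ of $y$ before that. Its return is $W(s)$, where $W=P(\cdot,y_k)+\gamma^kV(y_k)$. The function $W$ has uniformly bounded $C^2$ norm, and~\eqref{eq:steer} gives $W\le V$ and $W(z)=V(z)$. Therefore
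\[
W(s)\ge2W(z)-W(2z-s)-C\eta^2\ge2V(z)-V(2z-s)-C\eta^2\ge V(s)-C_s\eta^2,
\]
where the last step uses the expansion of $V$ at $s$. So $\tilde y$ has gap at most $C_s\eta^2$. Lemma~\ref{lem:growth} gives $|\tilde y_t-x_t|\le Ce^{\lambda t}\eta$, and the same bound follows for $y$.

\textbf{Part (iii).} Let $s\in G$, let $a$ be optimal at $s$, and let $s'=f(s,a)$. Then $s'\in G$. The function
\[
(z,a')\mapsto r(z,a')+\varphi(z)+\gamma V(f(z,a'))-V(z)
\]
has an interior maximum at $(s,a)$ and is differentiable there. So~\eqref{eq:pmp} holds with $p=\nabla V(s)-\nabla\varphi(s)$ and $p'=\nabla V(s')$. By Lemma~\ref{lem:switch} and the twist condition, the optimal successor is unique on $G$ and is Lipschitz there, with some constant $L_*\ge2$.

Choose a rational $\varepsilon>0$ with $\rho+\varepsilon<2\lambda$, and let $\kappa$ be as in Lemma~\ref{lem:iso}. Fix an optimal trajectory $x$ with $x_k\in E$; if there is none, there is nothing to prove. Let $y$ be any optimal trajectory with $y_k\in E$. For large $t$, Lemma~\ref{lem:switch} shows that $y$ agrees from time $k$ on with a trajectory from $x_0$ of gap at most $Ce^{-2\lambda t}\le e^{-(\rho+\varepsilon)t}$. By Lemma~\ref{lem:iso}, the states $y_k,\dots,y_t$ of all such $y$ lie in one family of $Ct$ balls of radius $e^{-\kappa t}$.

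Let $m=\lfloor\kappa t/(2\log L_*)\rfloor$. For each $y$, record a ball containing its state at each of the times $k,k+m,k+2m,\dots$ up to $t$. The number of these times is bounded independently of $t$, so there are at most $t^C$ records. Two trajectories with the same record are within $2L_*^me^{-\kappa t}\le2e^{-\kappa t/2}$ of each other at all times $k,\dots,t$. This proves the first assertion.

Finally, cover $\cS$ by $Ce^{d\lambda t}$ sets $E$, and record the states at times $0,\dots,k-1$ to accuracy $\delta$. For large $t$ this gives $N(t,\delta)\le C_\delta\,t^Ce^{d\lambda t}$. Hence $h_{\rm top}\le d\lambda$ for every $\lambda>\rho/2$. \qed

\subsection{Proof of Theorem~\ref{th:grad}}

Choose $\rho/2<\lambda<\rho/(2-\nu)$. By Theorem~\ref{th:main}(i), there is $m$ with $\|DF^m\|\le e^{\lambda m}/2$ on $K$. For $u\in[0,1]$, consider the interpolated model $f_u=f+u(\hat f-f)$ and the maps $s\mapsto f_u(s,\pi_\theta(s)+n_t)$. As $\epsilon_0\to0$, their values and Jacobians on $K$ converge uniformly to those of $F$. So for small $\epsilon_0$ they use actions in $\cA$, they map $K$ into $K$, and any $m$ consecutive ones have a composition with Jacobian at most $e^{\lambda m}$ on $K$. Along a trajectory of any $f_u$, every product of $j$ consecutive closed-loop Jacobians therefore has norm at most $Ce^{\lambda j}$.

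The derivative of the state at time $t$ with respect to $u$ is a sum of such products applied to values of $\hat f-f$. Integrating over $u$ gives
\[
|\hat s_t-s_t|\le Ce_t,\qquad e_t:=\min\{1,\epsilon_fe^{\lambda t}\}.
\]
The sensitivity $X_t=\partial_\theta s_t$ satisfies $X_0=0$ and $X_{t+1}=A_tX_t+B_t$, where $A_t$ is the closed-loop Jacobian and $B_t=\partial_af\,\partial_\theta\pi_\theta$. The same holds for the model, with hats. Hence $\|X_t\|,\|\hat X_t\|\le Ce^{\lambda t}$. Since $f$ and $\pi_\theta$ have Lipschitz derivatives,
\[
\|\hat A_t-A_t\|+\|\hat B_t-B_t\|\le C(\epsilon_f+|\hat s_t-s_t|)\le Ce_t.
\]
Subtracting the two recursions gives
\[
\hat X_t-X_t=\sum_{j<t}\hat A_{t-1}\cdots\hat A_{j+1}\big[(\hat A_j-A_j)X_j+\hat B_j-B_j\big],
\]
so $\|\hat X_t-X_t\|\le Cte^{\lambda t}e_t$. The gradients of the two discounted rewards at time $t$ therefore differ by at most
\[
C(1+t)\gamma^te^{\lambda t}e_t\le C(1+t)\,e^{-(\rho-(2-\nu)\lambda)t}\,\epsilon_f^{1-\nu}.
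\]
This is summable in $t$. The terminal terms obey the same bound at $t=H$, plus $C\gamma^He^{\lambda H}\epsilon_Q$ for replacing $Q$ by $\hat Q$. Since $1/(2-\nu)\le(1+\nu)/2$, we have $\gamma^He^{\lambda H}\le\gamma^{(1-\nu)H/2}$. This proves the error bound. The bound on $\|\nabla_\theta\hat J_H\|$ follows from $\|\hat X_t\|\le Ce^{\lambda t}$ and $\lambda<\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

We use Euclidean norms and view functions on $\cS$ as periodic functions on $\R^d$. Choose $0<\alpha<\min\{1,\beta-2\}$ and $q$ with $\gamma\Lambda^{2+\alpha}<q<1$. For a function $W$, let $n_1(W)=\|\nabla W\|_\infty$ and $n_2(W)=\|\nabla^2W\|_\infty$, and let $n_3(W)$ be the $\alpha$-H\"older seminorm of $\nabla^2W$. The Bellman operator is
\[
\mathcal TW=\varphi+(\mathcal MW)\circ g,\qquad \mathcal MW(z)=\max_{a\in\cA}\big[\gamma W(z+a)-\tfrac12\|a\|_2^2\big].
\]
Write $n_i=n_i(W)$, and suppose that $n_1,n_2<1$. The maximand is then strictly concave, and its maximizer $a(z)=\gamma\nabla W(z+a(z))$ is interior. We have
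\[
\nabla\mathcal MW(z)=a(z),\qquad \nabla^2\mathcal MW(z)=\big(I-\gamma\nabla^2W(z+a(z))\big)^{-1}-I.
\]
So the three seminorms of $\mathcal MW$ are at most $\gamma n_1$, $\gamma n_2/(1-n_2)$ and $\gamma n_3/(1-n_2)^{2+\alpha}$. When $n_2$ is below a fixed small constant, the chain rule gives
\[
n_1(\mathcal TW)\le qn_1+C\sigma,\quad
n_2(\mathcal TW)\le qn_2+C(n_1+\sigma),\quad
n_3(\mathcal TW)\le qn_3+C(n_1+n_2+\sigma).
\]
Choose $C_1$, $C_2$, $C_3$ successively large. For small $\sigma$, the set $\{W:n_i(W)\le C_i\sigma,\ i=1,2,3\}$ is then invariant under $\mathcal T$. It contains $0$, and it is closed under uniform limits by the Arzel\`a--Ascoli theorem. So it contains $V=\lim_j\mathcal T^j0$. The optimal policy is $s\mapsto\nabla\mathcal MV(g(s))$. It is unique, interior, $C^{1,\alpha}$, and $O(\sigma)$ in $C^1$. Since $\partial_af=I$, the problem is controllable with $k=1$. \qed

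\end{document}
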